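# Spurious Fixed Points and Sharp Penalty Thresholds for Broken Adaptive Ridge in High-Dimensional Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cubadda, Margaritella and Prifti (2026) show that every thresholding fixed point of Broken Adaptive Ridge (BAR) attains the usual sparse error rates in a high-dimensional vector autoregression (VAR), provided a sample eigenvalue condition holds. We show that this condition cannot be dropped, and we find the cost of working without it. We consider exactly sparse, well-conditioned VARs with $q>4$ moments, whose maximal dependence-adjusted norm of order $1/2$ grows at most polylogarithmically. Up to logarithms, the smallest penalty that makes every fixed point accurate is $T^{2/q-1}$, and the best prediction error that can be guaranteed is $s_0T^{2/q-1}$ rather than $s_0/T$. The lower bound comes from a stable VAR with identity covariance and iid Gaussian errors in the equation of interest. In that VAR, $\ell_0$-penalized least squares predicts polynomially worse than the Lasso, whatever its penalty. For fixed points of polynomial norm and conditionally sub-Gaussian errors, the threshold falls to $\max\{1/T,\,s_0T^{4/q-2}\}$, again up to logarithms. For these fixed points, at the usual penalty and over the range $s_0=o(\sqrt{T/\log T})$, the sample condition is redundant when $q>8$ and cannot be dropped when $4<q<8$.

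## 1 Introduction

A standard argument for $\ell_0$ regularization is that it predicts well on any design. With fixed regressors and Gaussian errors, it attains the prediction rate $s_0\log(Kp)/T$ with no eigenvalue condition (Foster and George, 1994; Bunea et al., 2007). Fast rates for the Lasso instead rest on restricted curvature (Bickel et al., 2009; see Basu and Michailidis, 2015, for VARs). BAR (Dai et al., 2018) is a computable surrogate for the $\ell_0$ penalty, and Kawaguchi et al. (2021) gave it a coordinatewise thresholding form.

Cubadda, Margaritella and Prifti (2026), henceforth CMP, obtain error bounds for the fixed points of this thresholding rule in VARs under physical dependence. Their penalty has order $\log(Kp)/T$. Besides population conditions, their Assumption 3 requires every *sample* Gram submatrix of size about $T/\log(Kp)$ to have eigenvalues bounded away from zero. They leave open whether population conditions can take its place.

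We show that their population conditions cannot, and we locate the boundary with two examples and matching upper bounds. Write $s_0$ for the row sparsity and $\eta=\sqrt{\log T/T}$. Under Assumptions 1 and 2 below, there are two sequences $m_T<k_T$, both equal to $T^{1-2/q}$ up to logarithms, for which the following holds.

| Fixed points considered | Error $O(s_0\lambda)$ is guaranteed | Inconsistency can occur |
|---|---|---|
| All | $\lambda\ge 1/m_T$ | $e^{-T}\le\lambda\le 1/(9k_T)$ |
| Polynomial norm, with sub-Gaussian errors | $\lambda\ge\max\{C\eta^2,\,s_0/m_T^2\}$ | $C\eta^2\le\lambda\le s_0/k_T^2$ |

The first example also reverses the fixed-design comparison. The Lasso attains its usual rate there, while the global $\ell_0$ minimizer loses a factor of at least $T^{2/q}/\log^2T$ in in-sample prediction, even with oracle tuning. By contrast, the lower bounds of Zhang et al. (2017) concern local minima on ill-conditioned fixed designs, where the Lasso is also slow.

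That example combines two known ideas. Two explosive regressors with a common root make least squares inconsistent (Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019), and two predictable regressors can reproduce almost all of a martingale noise (Chen et al., 2026, Theorem 7). Under weak moments, rare large values can separate sample from population curvature (compare Lecué and Mendelson, 2017). We use rare jumps to hide two collapsing bubbles, in the sense of Blanchard and Watson (1982), inside a stable short-memory VAR. The number of series needed to hide them determines the threshold.

The upper bounds follow CMP's support-union argument once a Gram-matrix bound is available. Kuchibhotla et al. (2018) give such bounds under conditions on all sparse linear combinations of the regressors, which Assumption 1 does not provide. We therefore prove the version we need. It adapts the restricted isometry arguments of Rudelson and Vershynin (2008), Bourgain (2014) and Haviv and Regev (2017), using finite-memory approximations as in Zhang and Wu (2017).

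For $a,b\in\mathbb R^T$ we write $\langle a,b\rangle=a'b/T$ and $\|a\|_T^2=\langle a,a\rangle$. The projection onto a subspace $\mathcal V$ is $P_{\mathcal V}$. Constants $C$ do not depend on $T$ and may change between lines. Limits are taken as $K,T\to\infty$, and "wpt1" means with probability tending to one.

## 2 Modeling Set up

Consider a stable $K$-dimensional VAR of fixed order $p$,
$$\mathbf y_t=\mathbf A_1\mathbf y_{t-1}+\dots+\mathbf A_p\mathbf y_{t-p}+\mathbf u_t .$$
Suppose $\mathbf h_t=(\mathbf y_t',\mathbf u_t')'$ is a fixed function of $(\dots,e_{t-1},e_t)$, where the $e_t$ are iid, and let $\mathcal F^t=\sigma(e_s:s\le t)$. Following Wu (2005), let $\mathbf h_{t,0}$ be $\mathbf h_t$ with $e_0$ replaced by an independent copy, and put
$$\delta_{q,j,t}=\|h_{j,t}-h_{j,t,0}\|_{L_q},\qquad \omega_{q,t}=\big\|\,\|\mathbf h_t-\mathbf h_{t,0}\|_\infty\big\|_{L_q}.$$

Stack one equation over $t=1,\dots,T$ as $y=X\beta+u$. The rows of $X$ are $x_t'=(\mathbf y_{t-1}',\dots,\mathbf y_{t-p}')$ and its columns are $X_j$. Let $\Sigma_x=\mathbb Ex_tx_t'$ and $\hat\Sigma_x=X'X/T$.

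**Assumption 1 (Data generating process).** For fixed $q>4$, $\nu>0$ and $c\ge0$, we have $Kp\le T^\nu$, $\mathbb E\mathbf h_t=0$, $\mathbb E(\mathbf u_t\mid x_t)=0$ and $\max_j\|h_{j,t}\|_{L_q}\le C$. For all $m\ge0$,
$$\max_j\sum_{t\ge m}\delta_{q,j,t}\le \frac{C}{\sqrt{m+1}},\qquad \sum_{t\ge m}\omega_{q,t}\le \frac{C(\log T)^c}{\sqrt{m+1}} .$$

**Assumption 2 (Sparsity and population curvature).** Each series has unit variance, and the eigenvalues of $\Sigma_x$ lie in a fixed interval $[\kappa,C_{\max}]\subset(0,\infty)$. Each equation has at most $s_0$ nonzero coefficients, where $s_0\ge1$ and $s_0\eta\to0$.

These are a special case of CMP's conditions, with $\alpha=1/2$ and $q_s=0$, but without their Assumption 3. Our lower bounds therefore apply to their larger class as well. By their Lemma 2, wpt1,
$$\|X'u/T\|_\infty\vee\|\hat\Sigma_x-\Sigma_x\|_{\max}\le C\eta. \tag{1}$$

For a candidate $\hat\beta$, write $\hat S$ for its support and $\Delta=\hat\beta-\beta$. Put $a_j=\|X_j\|_T^2$ and $v_j=\langle X_j,y-X\hat\beta\rangle$. We call $\hat\beta$ a *fixed point* at penalty $\lambda$ if
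$$v_j=\lambda/\hat\beta_j\ \text{ and }\ a_j\hat\beta_j^2\ge\lambda\qquad(j\in\hat S), \tag{2}$$
$$|v_j|<2\sqrt{\lambda a_j}\qquad(j\notin\hat S). \tag{3}$$
These are exactly the vectors left unchanged by CMP's Algorithm 1, and their Theorem 1 applies to all of them. The fitted values at fixed points do not change when columns are rescaled.

The two sequences in the table are
$$k=k_T=\lceil T^{1-2/q}\log T\rceil,\qquad m_T=T^{1-2/q}(\log T)^{-2c-11}.$$

## 3 BAR Lower Bounds & Matching Error Bounds

Both examples are VAR(1) processes with $3k\le K\le T^\nu$, and the equation of interest is the first. They use iid standard normals $g_{j,t}$ and independent iid *jumps* $F_{l,t}$. A jump equals $\pm\pi^{-1/2}$ with probability $\pi/2$ each and is zero otherwise, where $\pi=1/(T\log T)$. Let $\iota=k^{-1/2}(1,\dots,1)'\in\mathbb R^k$.

A jump has unit variance, yet wpt1 none occurs in the sample. When it is shared among $k$ series, its contribution to each has a bounded $q$th moment:
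$$\mathbb E|F_{l,t}/\sqrt k|^q=\pi(\pi k)^{-q/2}\le 1/\log T. \tag{4}$$

### 3.1 Hidden Bubbles in a Stable VAR

**Example 1.** Choose disjoint sets $S,B_1,B_2\subset\{2,\dots,K\}$ of sizes $s_0,k,k$, and put $B=B_1\cup B_2$. Set $y_{j,t}=g_{j,t}$ for $j\notin B\cup\{1\}$, and
$$y_{1,t}=\beta_0\sum_{j\in S}y_{j,t-1}+\sqrt{1-s_0\beta_0^2}\;g_{1,t},\qquad \beta_0=\frac1{6\sqrt k}.$$

Let $\xi_t$ be iid signs, and let *resets* occur independently at each date with probability $T^{-2}$. Both are independent of each other and of the variables above. Let $\tau_t\ge0$ be the time since the last reset, and put $\zeta_t=\xi_{t-1}y_{1,t}$. For $\gamma>1$, define the bubbles
$$z_{1,t}=\mathbb 1\{\tau_t\le T^3\}\,\gamma^{\tau_t},\qquad z_{2,t}=\mathbb 1\{\tau_t\le T^3\}\sum_{h=0}^{\tau_t}\gamma^h\zeta_{t-h}.$$
For a small $\theta>0$ and $l=1,2$, set
$$\mathbf y_{B_l,t}=(I-\iota\iota')\,g_{B_l,t}+\iota\Big\{\sqrt{1-\theta^2\mathbb Ez_{l,t}^2}\;F_{l,t}+\theta\,\xi_tz_{l,t}\Big\}.$$

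In population, the variance of each block average comes almost entirely from its jump. In a sample without jumps, the average reveals the bubble exactly. Physical dependence measures only the size of a perturbation, so it barely registers the bubbles when $\theta$ is small. The column span of $X$, however, does not depend on $\theta$.

**Theorem 1 (Lower bound for unrestricted fixed points).** *Let $q>4$, $s_0\ge1$ and $s_0\eta\to0$. There are deterministic $\gamma=\gamma_T$ and $\theta=\theta_T$ for which Example 1 satisfies Assumptions 1 and 2 with $c=1/2$, $\Sigma_x=I$ and $\mathbb E(\mathbf u_t\mid\mathcal F^{t-1})=0$. Moreover, wpt1 all of the following hold.*

*(a) For every $\lambda\in[e^{-T},1/(9k)]$ there is a fixed point with support $B$, $\|X\Delta\|_T\ge1/2$ and $\|\Delta\|_2\ge1$.*

*(b) For every $\lambda\ge1/(9k)$, zero is a fixed point, and its prediction error is $\|X\beta\|_T^2\ge s_0/(40k)$.*

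*(c) For every $\lambda>0$, every global minimizer of $\|y-Xb\|_T^2+\lambda\|b\|_0$ has $\|X\Delta\|_T^2\ge s_0/(576k)$.*

Part (a) covers $\lambda=C_\lambda\log(Kp)/T$ for every constant $C_\lambda$, already with $s_0=1$. The statements are simultaneous in $\lambda$, so they also cover data-driven penalties in these ranges.

On the same data, the Lasso with penalty a large multiple of $\eta$ has prediction error $O_p(s_0\log T/T)$. Indeed, (1) and $s_0\eta\to0$ give the noise bound and the cone condition used by Bickel et al. (2009).

**Remark 1 (Bounded penalties).** The proof of (c) gives $\|X\Delta\|_T\ge1/2$ for the global minimizers under any coordinatewise penalty that vanishes at zero and takes values in $[0,1/(9k)]$. This includes SCAD and MCP with a fixed shape parameter and tuning of order $\eta$.

**Remark 2 (Light tails).** The proof of (a) uses only $T\pi\to0$, $k\eta^2\to0$, $s_0/k\to0$ and boundedness of the moment in (4). If $K\ge T$, we may instead take $k=\lceil T/\log^{3/2}T\rceil$ and $\pi=1/(T\sqrt{\log T})$, so that each series jumps by at most $\log T$. The marginals are then uniformly sub-exponential. Every penalty $C_\lambda\log(Kp)/T$ still admits a spurious fixed point.

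### 3.2 Spurious Fixed Points of Bounded Norm

The fixed point in Theorem 1(a) can have enormous coefficients, so one might hope that a norm restriction removes the problem. It does so only in part.

**Example 2.** Choose disjoint sets $S,B\subset\{2,\dots,K\}$ of sizes $s_0$ and $k$. Set $y_{j,t}=g_{j,t}$ for $j\notin B\cup\{1\}$. With $f_t=s_0^{-1/2}\sum_{j\in S}y_{j,t}$, define
$$y_{1,t}=\frac{f_{t-1}+g_{1,t}}{\sqrt2},\qquad \mathbf y_{B,t}=(I-\iota\iota')g_{B,t}+\iota\,\frac{f_t+F_{1,t}}{\sqrt2}.$$

**Theorem 2 (Lower bound for fixed points of bounded norm).** *Let $q>4$, $s_0\ge1$ and $s_0\eta\to0$. Example 2 satisfies Assumptions 1 and 2 with $c=1/2$, and its errors $\mathbf u_t$ are iid. For any deterministic sequence with*
$$4(\nu+1)\eta^2\le\lambda\le s_0/k^2,$$
*there is wpt1 a fixed point with support $B$. It satisfies $\|\hat\beta\|_2\to1$ and $\|\Delta\|_2^2\to3/2$ in probability.*

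This fixed point selects none of the relevant variables. It replaces them by $k$ proxies, whose shrinkage leaves a score of about $\sqrt2\lambda k/\sqrt{s_0}$ on each omitted variable. When $\lambda\le s_0/k^2$, that score is too small to activate the variable.

### 3.3 Error Bounds without a Sample Eigenvalue Condition

Both examples use about $T^{1-2/q}$ nearly collinear columns. The following auxiliary result shows that substantially fewer cannot suffice.

**Proposition 1 (Gram-matrix concentration).** *Under Assumptions 1 and 2, for each fixed $C_0$,*
$$\max_{|J|\le C_0m_T}\|\hat\Sigma_{x,JJ}-\Sigma_{x,JJ}\|_{\mathrm{op}}=o_p(1).$$

It remains to keep the selected support below this size. CMP's crude bound $|\hat S|\lesssim1/\lambda$ does so for large penalties. For fixed points of polynomial norm and sub-Gaussian errors, we improve that bound to $|\hat S|\lesssim s_0+\sqrt{s_0/\lambda}$.

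**Theorem 3 (Upper bounds).** *Under Assumptions 1 and 2, there is a constant $C$ such that, wpt1,*
$$|\hat S|\le Cs_0,\qquad \|\Delta\|_2^2\vee\|X\Delta\|_T^2\le Cs_0\lambda,\qquad \|\Delta\|_1\le Cs_0\sqrt\lambda \tag{5}$$
*in each of the following cases.*

*(a) Simultaneously for all $\lambda\ge1/m_T$ and all fixed points.*

*(b) Simultaneously for all $\lambda\ge\max\{C_\lambda\eta^2,s_0/m_T^2\}$ and all fixed points with $\|\hat\beta\|_2\le T^D$. Here $D>0$ is fixed and $C_\lambda$ is a sufficiently large constant. In this case we also require $\mathbb E(e^{ru_t}\mid\mathcal F^{t-1})\le e^{r^2\sigma^2/2}$ for all real $r$ and some fixed $\sigma$, where $u_t$ is the error of the equation considered.*

**Corollary 1.** *Consider the class defined by Assumptions 1 and 2, with $c\ge1/2$ and $3k\le K\le T^\nu$.*

*(a) Over penalties $\lambda\ge e^{-T}$, the best prediction error that can be guaranteed for all fixed points is $s_0T^{2/q-1}$, up to logarithmic factors.*

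*(b) Take $\lambda=C_\lambda\eta^2$, with the error and norm restrictions of Theorem 3(b). If $q>8$, then (5) holds for every admissible $s_0$. If $4<q<8$, it fails in Example 2 for $s_0=\lceil T^{1-4/q}\log^4T\rceil$, however large the constant $C_\lambda$.*

## 4 Conclusion

The sample eigenvalue condition of CMP cannot be deduced from their population conditions, and their theorem is false without it. In the class studied here, removing it costs a factor $T^{2/q}$, up to logarithms, in both the penalty and the guaranteed prediction error. The global $\ell_0$ minimizer suffers at least the same loss in prediction. With sub-Gaussian errors, a polynomial norm restriction avoids the loss for BAR when $q>8$.

Like CMP's theorem, our BAR results concern the whole set of fixed points. They do not identify which one is reached from a given Ridge initializer. We have not settled the case $q=8$ or the exact logarithmic factors. Our upper bounds do not cover approximate sparsity or the full range of dependence that CMP allow.

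## Appendix A. Additional Technical Details and Auxiliary Results

### A.1 Solving the Active Equations

**Lemma 1.** *Let $X_B$ have full column rank $n$ and column span $\mathcal V$. For $j\in B$, let $\psi_j\in\mathcal V$ be orthogonal to the other columns of $X_B$, with $\|\psi_j\|_T=1$. Suppose that $\langle\psi_i,\psi_j\rangle\ge0$ for all $i,j$, that $\mu=\min_j\langle\psi_j,y\rangle>0$, and that $\lambda n\le\mu^2/4$. Then some $\hat\beta$ with support $B$ satisfies (2), has $a_j\hat\beta_j^2\ge\mu^2/4$ for $j\in B$, and has residual*
$$y-X\hat\beta=(y-P_{\mathcal V}y)+\sum_{j\in B}c_j\psi_j,\qquad c_j>0,\quad \sum_jc_j\le\sqrt{\lambda n}.$$

*Proof.* On the cube $[\mu/2,\|y\|_T]^n$, consider the map
$$\Phi_i(r)=\langle\psi_i,y\rangle-\lambda\sum_j\langle\psi_i,\psi_j\rangle/r_j .$$
Its coordinates lie between $\mu-2\lambda n/\mu\ge\mu/2$ and $\|y\|_T$. By Brouwer's theorem there is an $r$ with $\Phi(r)=r$.

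Put $c_j=\lambda/r_j$, so that $\sum_jc_j\le2\lambda n/\mu\le\sqrt{\lambda n}$. Define $\hat\beta$ by $X_B\hat\beta_B=P_{\mathcal V}y-\sum_jc_j\psi_j$, with zeros outside $B$. Taking the inner product with $\psi_j$ gives $\hat\beta_j\langle\psi_j,X_j\rangle=r_j$. Hence
$$v_j=c_j\langle\psi_j,X_j\rangle=\lambda/\hat\beta_j,\qquad a_j\hat\beta_j^2\ge r_j^2\ge\mu^2/4\ge\lambda. \qquad\square$$

### A.2 A Uniform Bound for Adapted Quadratic Sums

Write $L=\log T$.

**Lemma 2.** *Let $g_1,\dots,g_n\in\mathbb R^{Kp}$ be adapted to a filtration, with $n\le T$ and $\|g_t\|_\infty\le a$. Let $Kp\le T^\nu$ and $\epsilon\in[1/T,1/2]$. Put $Q=\sum_t(w'g_t)^2$ and $\bar Q=\sum_t\mathbb E_{t-1}(w'g_t)^2$. With probability at least $1-T^{-3}$, for all $w$ with $\|w\|_1\le\sqrt m$,*
$$|Q-\bar Q|\le C\epsilon Q+Cma^2L^3\epsilon^{-3}.$$

*Proof.* By scaling, take $a=m=1$. Define
$$N(\vartheta)=\sum_t\mathbb 1\{|w'g_t|>\vartheta\},\qquad \bar N(\vartheta)=\sum_t\mathbb P_{t-1}(|w'g_t|>\vartheta).$$
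Let $\vartheta_j=(1+\epsilon)^{-j}$, and let $J\le CL/\epsilon$ be the first index with $\vartheta_J^2\le1/T$.

For $1\le j\le J+1$, we use Maurey's sampling argument. Let $\tilde w$ be the average of $n_j=\lceil CL/(\epsilon\vartheta_j)^2\rceil$ iid vectors with mean $w$, each equal to zero or to a signed coordinate vector. For each fixed $g$ with $\|g\|_\infty\le1$, Hoeffding's inequality gives $\mathbb P_{\tilde w}(|(\tilde w-w)'g|>\epsilon\vartheta_j/2)\le1/T$. Therefore
$$\mathbb 1\{|w'g|>\vartheta_{j-1}\}-\tfrac1T\le\mathbb P_{\tilde w}(|\tilde w'g|>\vartheta_j)\le\mathbb 1\{|w'g|>\vartheta_{j+1}\}+\tfrac1T. \tag{A.1}$$

The vector $\tilde w$ takes values in a deterministic set of size at most $(2Kp+1)^{n_j}$, which does not depend on $w$. For a fixed element of this set, let $N_*$ and $\bar N_*$ be its two counts at level $\vartheta_j$. For all real $r$ we have $\mathbb E\exp\{rN_*-(e^r-1)\bar N_*\}\le1$.

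Take $r=\pm\epsilon$ and apply a union bound over the set and over $j$. With probability at least $1-T^{-3}$, each of $N_*,\bar N_*$ is at most $1+\epsilon$ times the other, plus $Cn_jL/\epsilon$. Averaging over $\tilde w$ and using (A.1) yields, for all $w$,
$$N(\vartheta_{j-1})\le(1+\epsilon)\bar N(\vartheta_{j+1})+CL^2\epsilon^{-3}\vartheta_j^{-2}.$$
The same bound holds with $N$ and $\bar N$ exchanged.

Since $Q=\int_0^12\vartheta N(\vartheta)\,d\vartheta$, and likewise for $\bar Q$,
$$Q\le1+\sum_{j=1}^J(\vartheta_{j-1}^2-\vartheta_j^2)N(\vartheta_j),\qquad \bar Q\ge\sum_{j=1}^J(\vartheta_{j+2}^2-\vartheta_{j+3}^2)\bar N(\vartheta_{j+2}).$$
The two sets of weights differ by the factor $(1+\epsilon)^6$. Thus $Q\le(1+\epsilon)^7\bar Q+CL^3\epsilon^{-3}$. The same holds with $Q$ and $\bar Q$ exchanged, which proves the claim. $\square$

## Appendix B. Proofs

### Proof of Theorem 1

*Step 1: the assumptions.* Only the first row of $\mathbf A_1$ is nonzero, and it is supported on $S$. Hence $\mathbf A_1^2=0$ and the VAR is stable. The bubbles $z_{l,t}$ do not involve $\xi_t$, so $\mathbb E(\mathbf u_t\mid\mathcal F^{t-1})=0$. The signs are independent of $y_{1,\cdot}$ and of the resets, so $\mathbb Ez_{1,t}z_{2,t}=0$. It follows that $\Sigma_x=I$.

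Each $z_{l,t}$ has all moments and depends only on $e_t,\dots,e_{t-T^3-1}$. For any $\gamma$, we require $\theta$ to be small enough that
$$\theta\max_l\|z_{l,t}\|_{L_q}\le e^{-T^3-1}.$$
The other terms of $\mathbf h_t$ depend only on $e_t$ and $e_{t-1}$, so $\omega_{q,t}\le2e^{-t}$ for $t\ge2$. By (4) and Gaussian tail bounds, $\|h_{j,t}\|_{L_q}\le C$ and $\|\,\|\mathbf h_t\|_\infty\|_{L_q}\le C\sqrt{\log T}$. This verifies Assumptions 1 and 2.

*Step 2: the bubbles reproduce the response.* Let $\mathcal Q$ be the event that there are no jumps at dates $0,\dots,T-1$, there are no resets at dates $1,\dots,T$, and $\tau_T\le T^3$. It does not depend on $(\gamma,\theta)$, and
$$\mathbb P(\mathcal Q)\ge1-2/\log T-1/T-e^{-T}\to1.$$
On $\mathcal Q$,
$$X_{B_l}=G_l(I-\iota\iota')+\theta Z_l\iota',\qquad Z_l=(\xi_{t-1}z_{l,t-1})_{t=1}^T.$$
Here $G_1,G_2$ are standard Gaussian matrices, independent of $y$ and of the columns outside $B$. Let $\mathcal G_l$ be the column span of $G_l(I-\iota\iota')$. Since $X_{B_l}\iota=\theta Z_l$, the span of $X_{B_l}$ is $\mathcal G_l+\mathbb RZ_l$.

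For $1\le t\le T$ we have $z_{1,t}=\gamma z_{1,t-1}$ and $z_{2,t}=\gamma z_{2,t-1}+\zeta_t$. The span $\mathcal V$ of $X_B$ contains
$$\phi=\gamma\,(z_{2,T}/z_{1,T})\,Z_1-\gamma Z_2.$$
Iterating the two recursions shows that its entries are
$$\phi_t=\xi_{t-1}\big(\gamma^{t-T}z_{2,T}-\gamma z_{2,t-1}\big)=\xi_{t-1}\sum_{s=t}^T\gamma^{t-s}\zeta_s=y_{1,t}+\xi_{t-1}\sum_{s=t+1}^T\gamma^{t-s}\zeta_s .$$
Thus $\phi\to y$ as $\gamma\to\infty$.

*Step 3: every column of $X_B$ is needed for this fit.* Let $e_*=(0,\dots,0,1)'\in\mathbb R^T$, and define
$$\mathcal L=\mathcal G_1+\mathcal G_2+\mathbb Re_*,\qquad y_\perp=y-P_{\mathcal L}y,\qquad \psi=y_\perp/\|y_\perp\|_T.$$
Almost surely, $\dim\mathcal L=2k-1$, $y_\perp\ne0$ and $\zeta_{-\tau_0}\ne0$. Fix $T$ and such a realization in $\mathcal Q$.

As $\gamma\to\infty$, both $Z_l/\|Z_l\|_2$ converge to $\pm e_*$. For the second bubble this follows from $z_{2,t}=\gamma^{\tau_0+t}\{\zeta_{-\tau_0}+O(1/\gamma)\}$.

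Let $\mathcal V_j$ be the span of $X_{B\setminus\{j\}}$, and suppose $j\in B_1$. This space is spanned by $\mathcal G_2$, $Z_2$ and $k-1$ columns of $X_{B_1}$. As $\theta\to0$, those columns converge to a basis of $\mathcal G_1$. Hence, letting first $\theta\to0$ and then $\gamma\to\infty$,
$$P_{\mathcal V_j}\to P_{\mathcal L},\qquad \phi-P_{\mathcal V_j}\phi\to y_\perp.$$
The case $j\in B_2$ is symmetric. In particular, $X_B$ eventually has full column rank, and the normalizations $\psi_j$ of $\phi-P_{\mathcal V_j}\phi$ are the vectors of Lemma 1.

These limits hold almost surely on $\mathcal Q$. We can therefore choose a deterministic $\gamma$, and then a deterministic $\theta$ satisfying Step 1, such that with probability at least $\mathbb P(\mathcal Q)-1/T$,
$$\operatorname{rank}X_B=2k,\qquad \|y-P_{\mathcal V}y\|_T\le e^{-T},\qquad \max_{j\in B}\|\psi_j-\psi\|_T\le e^{-T}. \tag{B.1}$$

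*Step 4: the scores.* On $\mathcal Q$, up to a bubble term that is uniformly $O_p(e^{-T})$, each $\langle X_j,y\rangle$ is the average of a 1-dependent sequence of products of two Gaussians, with mean $\beta_j$. Bernstein's inequality and (1) give
$$\max_j|\langle X_j,y\rangle|\le\beta_0+O_p(\eta),\qquad \max_j|a_j-1|=o_p(1). \tag{B.2}$$

Let a tilde denote deletion of the last observation. Then $y_\perp$ has last entry zero and $\tilde y_\perp=(I-\Pi)\tilde y$. Here $\Pi$ projects onto a uniformly distributed subspace of $\mathbb R^{T-1}$ of dimension $2k-2$, independent of $(y,X_{B^c})$. By rotation invariance,
$$\Pi\tilde y=\chi\tilde y+\sqrt{\chi(1-\chi)}\,\|\tilde y\|_2\,o,$$
where $\chi\in[0,1]$ has mean $(2k-2)/(T-1)$. Given $(y,X_{B^c})$, the vector $o$ is uniform on the unit sphere orthogonal to $\tilde y$.

Thus $\|y_\perp\|_T\to1$ in probability, and spherical tail bounds give $\max_{i\notin B}|\tilde X_i'o|=O_p(\sqrt{\log T})$. The deleted observation contributes $O_p(\log T/T)$ to each score. So (B.2) yields $\max_{i\notin B}|\langle X_i,y_\perp\rangle|\le\beta_0+O_p(\eta)$. Since $\sqrt{2k}\,\beta_0=\sqrt2/6$ and $k\eta^2\to0$, wpt1
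$$\sqrt{2k}\,\max_{i\notin B}|\langle X_i,\psi\rangle|\le1/2. \tag{B.3}$$

*Step 5: part (a).* By (B.1), the $\psi_j$ have positive inner products and $\mu\to1$ in probability. For $n=2k$ and $\lambda\le1/(9k)$ we have $\lambda n\le2/9<1/4$. Lemma 1 therefore applies to all such $\lambda$, wpt1.

For $i\notin B$, its residual formula, (B.1) and (B.3) give
$$|v_i|\le e^{-T}\sqrt{a_i}+\sqrt{2k\lambda}\,\big(|\langle X_i,\psi\rangle|+e^{-T}\sqrt{a_i}\big)\le\tfrac12\sqrt\lambda+2e^{-T}\sqrt{a_i}.$$
This is below $2\sqrt{\lambda a_i}$ for $\lambda\ge e^{-T}$. So (3) holds and $\hat\beta$ is a fixed point.

Its residual satisfies $\|y-X\hat\beta\|_T\le e^{-T}+\sqrt2/3$. Since $\|u\|_T\to1$ in probability, wpt1
$$\|X\Delta\|_T\ge\|u\|_T-\|y-X\hat\beta\|_T\ge1/2. \tag{B.4}$$
Also $\|\Delta\|_2^2\ge\sum_{j\in B}\mu^2/(4a_j)\ge1$.

*Step 6: part (b).* If $\lambda\ge1/(9k)=4\beta_0^2$, then (B.2) and $\eta=o(\beta_0)$ show that zero satisfies (3). The entries of $X\beta$ are iid $N(0,s_0\beta_0^2)$. Hence $\|X\beta\|_T^2=(1+o_p(1))s_0/(36k)$.

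*Step 7: part (c).* Suppose $\lambda\le1/(9k)$. The least squares fit on $B$ has objective at most $e^{-2T}+2/9$. Every minimizer therefore has $\|y-X\hat\beta\|_T\le e^{-T}+\sqrt2/3$, and (B.4) applies.

Now suppose $\lambda>4\beta_0^2$. A minimizer is a least squares fit on its own support, so comparison with zero gives $\lambda|\hat S|\le\|X\hat\beta\|_T^2$. Assume that $\|X\Delta\|_T^2<s_0\beta_0^2/16$. Then $\|X\hat\beta\|_T^2\le2s_0\beta_0^2$, so $|\hat S|\le s_0/2$.

Consequently $\|\Delta\|_2^2\ge s_0\beta_0^2/2$ and $\|\Delta\|_0\le2s_0$. By (1),
$$\|X\Delta\|_T^2\ge(1-2Cs_0\eta)\|\Delta\|_2^2\ge s_0\beta_0^2/4,$$
a contradiction. Since $s_0\beta_0^2/16=s_0/(576k)$, the proof is complete. $\square$

### Proof of Theorem 2

The vector $\mathbf u_t$ is a centered function of $e_t$, and $\mathbf h_t$ depends only on $e_t$ and $e_{t-1}$. The moment bounds follow from (4) as before. The diagonal of $\Sigma_x$ is one, and its eigenvalues are $1$ and $1\pm1/\sqrt2$. The assumptions therefore hold.

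Wpt1 no jump occurs in the sample, so we may set the jumps to zero. Let $f=(f_0,\dots,f_{T-1})'$. Then
$$X_B\iota=f/\sqrt2,\qquad y=X_B\iota+u.$$
The rows of $X_B$ are iid $N(0,\Gamma_0)$ with $\Gamma_0=I-\iota\iota'/2$, and $u\sim N(0,I/2)$ is independent of $X_B$.

*Active equations.* Put $\Gamma=X_B'X_B/T$. The standard Gaussian covariance bound gives $\|\Gamma-\Gamma_0\|_{\mathrm{op}}=O_p(\sqrt{k/T})$. Since $\Gamma_0^{-1}=I+\iota\iota'$ and $k\ge\sqrt T$, the largest absolute row sum of $\Gamma^{-1}$ is $O_p(k/\sqrt T)$. The least squares coefficient $b^{LS}$ on $B$ satisfies
$$\|b^{LS}-\iota\|_\infty=O_p(\eta)=o_p(k^{-1/2}).$$

On the cube $\|b-\iota\|_\infty\le1/(4\sqrt k)$, consider the map
$$b\mapsto b^{LS}-\lambda\Gamma^{-1}(1/b_j)_{j\in B}.$$
We have $\lambda k^2/\sqrt T\le s_0/\sqrt T\to0$. So the image lies within $o_p(k^{-1/2})$ of $\iota$ in sup-norm, and the sup-norm Lipschitz constant is $o_p(1)$.

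Wpt1 the map is thus a contraction of the cube, with a unique fixed point $\hat b$ and $\sqrt k\|\hat b-\iota\|_\infty=o_p(1)$. Otherwise set $\hat b=\iota$. Note that $\hat b$ depends only on the Gram matrix of $(X_B,y)$.

Extend $\hat b$ by zeros to $\hat\beta$. Then (2) holds wpt1, because $\lambda k\to0$. The residual $r=y-X_B\hat b$ has $\|r\|_T^2\to1/2$ in probability.

*Inactive conditions.* For $i\in S$, write $X_i=f/\sqrt{s_0}+X_i^\circ$. For $i\notin S\cup B\cup\{1\}$, put $X_i^\circ=X_i$. Each $X_i^\circ$ is independent of $(X_B,y)$ and has iid centered Gaussian entries of variance at most one. Conditioning on $r$ gives, wpt1,
$$\max_i|\langle X_i^\circ,r\rangle|\le\sqrt{\nu+1}\,\eta\le\sqrt\lambda/2.$$
By (2) and $\lambda\le s_0/k^2$,
$$\frac{\langle f,r\rangle}{\sqrt{s_0}}=\frac{\sqrt2\,\lambda}{\sqrt{s_0k}}\sum_{j\in B}\frac1{\hat b_j}=(1+o_p(1))\frac{\sqrt2\,\lambda k}{\sqrt{s_0}}\le(1+o_p(1))\sqrt{2\lambda}.$$
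Since $\sqrt2+1/2<2$ and $\max_i|a_i-1|=o_p(1)$, condition (3) holds for these columns.

It remains to treat the own lag $X_1$. The law of $(X_B,y)$ is invariant under permutations and sign changes of its rows, and these operations leave $\hat b$ unchanged. Averaging over them bounds the conditional second moment of $\sum_{t=2}^Ty_{1,t-1}r_t$ by $\|y\|_2^2\|r\|_2^2/T$. The term for $t=1$ is at most $|y_{1,0}|\,\|r\|_2$. Hence $v_1=O_p(T^{-1/2})=o_p(\sqrt\lambda)$, and (3) holds for $X_1$ too.

Finally, $\|\hat b-\iota\|_2=o_p(1)$, $\|\beta\|_2^2=1/2$, and the two supports are disjoint. This gives the stated limits. $\square$

### Proof of Proposition 1

Let $m=C_0m_T$ and $W=\{w:\|w\|_2\le1,\ \|w\|_1\le\sqrt m\}$. It suffices to show that $\sup_{w\in W}|w'(\hat\Sigma_x-\Sigma_x)w|=o_p(1)$.

*Step 1: decomposition by memory length.* Let $x_t^{[\ell]}=\mathbb E(x_t\mid e_t,\dots,e_{t-\ell+1})$, with $x_t^{[0]}=0$. The difference $x_t^{[\ell+1]}-x_t^{[\ell]}$ is a conditional expectation of the change in $x_t$ caused by replacing $e_{t-\ell}$. Since $p$ is fixed, Assumption 1 gives, with $H=CL^c$,
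$$\big\|\,\|x_t-x_t^{[\ell]}\|_\infty\big\|_{L_q}\le H(\ell+1)^{-1/2}.$$

Put $d_{0,t}=x_t^{[1]}$, and $d_{i,t}=x_t^{[2^i]}-x_t^{[2^{i-1}]}$ for $1\le i\le I=\lfloor\log_2T\rfloor$. Then $\|\,\|d_{i,t}\|_\infty\|_{L_q}\le3H2^{-i/2}$. These terms are orthogonal in $i$, so
$$\sum_i\mathbb E(w'd_{i,t})^2\le C_{\max}\qquad\text{whenever }\|w\|_2\le1. \tag{B.5}$$

Set $M=H(TL^2)^{1/q}$ and $\rho^2=mM^2/T$. The definition of $m_T$ gives $\rho^2\le CL^{-10}$. Define
$$\bar d_{i,t}=d_{i,t}\,\mathbb 1\{\|d_{i,t}\|_\infty\le M2^{-i/2}\},\qquad \bar x_t=\sum_i\bar d_{i,t}.$$
Truncation preserves (B.5). By Markov's inequality, the probability that any term with $1\le t\le T$ is truncated is $O(1/L)$. The $q$th moment bound also gives $\mathbb E\|d_{i,t}-\bar d_{i,t}\|_\infty^2\le CM^22^{-i}/T$. Therefore
$$\sup_W\mathbb E\{w'(x_t-\bar x_t)\}^2=O(\rho^2),\qquad \sup_W\frac1T\sum_t\{w'(x_t-\bar x_t)\}^2=O_p(\rho^2).$$
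We may thus replace $x_t$ by $\bar x_t$.

*Step 2: the martingale part of each product.* Fix $j\le i$, and put
$$D_t=\mathbb E(\bar d_{i,t}\bar d_{j,t}'\mid\mathcal F^{t-2^j}),\qquad Q_i=\frac1T\sum_t(w'\bar d_{i,t})^2.$$
On each of the $2^j$ residue classes of dates modulo $2^j$, apply Lemma 2 to $\bar d_{i,t}\pm\bar d_{j,t}$ with $a=2M2^{-j/2}$. Sum over the classes and polarize. Wpt1, for all pairs $(i,j)$ and all $w\in W$,
$$\Big|\frac1T\sum_t\big\{(w'\bar d_{i,t})(w'\bar d_{j,t})-w'D_tw\big\}\Big|\le C\epsilon(Q_i+Q_j)+C\rho^2L^3\epsilon^{-3}. \tag{B.6}$$

*Step 3: the predictable part.* The vector $\bar d_{j,t}$ is independent of $\mathcal F^{t-2^j}$. For any unit vector $w$, Cauchy–Schwarz and (B.5) then bound every entry of $D_tw$ by $\sqrt{C_{\max}}M2^{-i/2}$. Each row of $D_t$ therefore has Euclidean norm at most this quantity.

The $D_t$ are iid along each residue class modulo $2^i$, and each class has at most $2T/2^i$ dates. We use the Hilbert-space Hoeffding inequality (Pinelis, 1994, Theorem 3.5): a sum of $n$ independent centered vectors of norm at most $b$ has norm above $x$ with probability at most $2e^{-x^2/(2nb^2)}$.

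Apply it to every row and class, and take a union bound. Wpt1, for all pairs $(i,j)$, every row of $T^{-1}\sum_t(D_t-\mathbb ED_t)$ has norm at most $CM\sqrt{L/T}$. Hence
$$\sup_W\Big|\frac1T\sum_tw'(D_t-\mathbb ED_t)w\Big|\le C\rho\sqrt L. \tag{B.7}$$

*Step 4: summation.* Choose $\epsilon=L^{-4/3}$. Then $R=\rho^2L^3\epsilon^{-3}+\rho\sqrt L=O(L^{-3})$. Taking $i=j$ in (B.6) and (B.7), and using (B.5), gives $\sum_iQ_i\le2C_{\max}+CLR\le C$. Summing over all pairs now bounds the total deviation by $C\epsilon L+CL^2R=o(1)$. $\square$

### Proof of Theorem 3

Work on the event where (1) holds, $\max_ja_j\le2$ and $\|y\|_T^2\le2$. Its probability tends to one. Let $S$ be the support of $\beta$, and put $U=S\cup\hat S$. By (2) and (3), $\|v\|_\infty\le3\sqrt\lambda$ and $\hat\beta'v=\lambda|\hat S|$. The definition of $v$ gives CMP's quadratic identity,
$$\|X\Delta\|_T^2+\Delta'v=\langle u,X\Delta\rangle. \tag{B.8}$$

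*Support size in case (a).* As in CMP's Proposition 1,
$$\lambda|\hat S|=\langle X\hat\beta,y-X\hat\beta\rangle\le\|y\|_T^2/4.$$
So $|\hat S|\le m_T$.

*Support size in case (b).* We use Theorem 1 of Abbasi-Yadkori et al. (2011). For a fixed set $J$ and $\varrho>0$, it states that, with probability at least $1-\delta$,
$$u'X_J(\varrho I+X_J'X_J)^{-1}X_J'u\le\sigma^2\log\{\det(I+\varrho^{-1}X_J'X_J)/\delta^2\}.$$
Take $\varrho=T^{-2D}$ and $\delta=(TKp)^{-|J|}$. By a union bound and Hadamard's inequality, wpt1 the left side is at most $C|J|\log T$ for every nonempty $J$.

Since $\beta'\Sigma_x\beta\le1$, we have $\|\beta\|_2\le\kappa^{-1/2}$, and so $\varrho\|\Delta\|_2^2\le C$. Cauchy–Schwarz with $J=U$ gives
$$\langle u,X\Delta\rangle\le C\eta\sqrt{|U|}\,\big(\|X\Delta\|_T^2+C/T\big)^{1/2}\le\|X\Delta\|_T^2+C\eta^2(|\hat S|+s_0).$$
Also $\Delta'v\ge\lambda|\hat S|-3\sqrt\lambda\|\beta\|_1$, and $\|\beta\|_1\le\sqrt{s_0/\kappa}$. Substituting in (B.8), with $C_\lambda$ large, yields
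$$|\hat S|\le C\big(s_0+\sqrt{s_0/\lambda}\big)\le Cm_T.$$

*Error bounds.* Since $s_0=o(m_T)$, in both cases $|U|\le Cm_T$. Proposition 1 then gives $\|X\Delta\|_T^2\ge(\kappa/2)\|\Delta\|_2^2$, wpt1 and uniformly over the penalties and fixed points considered.

For $j\in\hat S\setminus S$ we have $\Delta_jv_j=\lambda$. Hence (B.8), (1) and Young's inequality imply
$$\|X\Delta\|_T^2+\lambda|\hat S\setminus S|\le\big(C\eta\sqrt{|U|}+3\sqrt{\lambda s_0}\big)\|\Delta\|_2\le\tfrac12\|X\Delta\|_T^2+C(\eta^2|U|+\lambda s_0).$$
In both cases $\lambda/\eta^2$ exceeds a large constant, and $|U|\le s_0+|\hat S\setminus S|$. Absorbing the term in $|\hat S\setminus S|$ gives $\|X\Delta\|_T^2\le Cs_0\lambda$ and $|U|\le Cs_0$. The $\ell_2$ bound follows from the curvature bound, and the $\ell_1$ bound from $\|\Delta\|_1\le\sqrt{|U|}\,\|\Delta\|_2$. $\square$

### Proof of Corollary 1

For (a), combine Theorem 1(a)–(b) with Theorem 3(a) at $\lambda=1/m_T$.

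For (b), if $q>8$ then $s_0/m_T^2=o(\eta^2)$, because $s_0\le\sqrt T$ and $1-4/q>1/2$. So Theorem 3(b) applies. If $4<q<8$, the stated $s_0$ satisfies $s_0\eta\to0$ and $s_0/(k^2\eta^2)\to\infty$. Theorem 2 then gives an error bounded away from zero, while $s_0\lambda\to0$. $\square$
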